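\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\imb}{imb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Good News for Couples Who Mostly Agree:\\
Bounds for Fair Division under Many Balance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide indivisible goods among $k$ agents with additive valuations so that envy is small and the bundles are nearly equal in many common attributes. Suppose that the attribute vector of each item has Euclidean norm at most one. When $k$ is a prime power, we show that some allocation is envy-free up to one item (EF1) and equalizes every attribute up to an absolute constant, whatever the numbers of agents, items and attributes. The Koml\'os bound is thus compatible with EF1. For arbitrary $k$, we obtain constant imbalance and envy-freeness up to a constant number of items, provided that the number of attributes is polynomial in $k$.

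Two consequences hold for every $k$ and additive valuations. First, the agents can be made envy-free up to $O(1)$ items while $t$ consensus valuations are equalized up to $O(\sqrt t)$ items. Second, if each item is disputed within at most $\Delta\ge1$ of $k$ couples, there is an allocation that is envy-free up to $O(\sqrt\Delta)$ items. This bound is tight and extends to groups of any size. The proofs are nonconstructive. They rest on a Koml\'os-type rounding theorem for continuous families of fractional allocations.
\end{abstract}

\section{Introduction}

A division of indivisible items often has to meet two kinds of requirements. One is subjective: no recipient should strongly prefer another bundle to her own. The other is objective: the bundles should look alike. Heirs may want shares of equal market value, and teachers may want classes with similar numbers of students of every kind.

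Each requirement is well understood on its own. An allocation is envy-free up to $c$ items (EF$c$) if any envy disappears once $c$ suitable items are removed from the envied bundle, and EF1 allocations always exist for monotone valuations~\cite{LMMS}. Objective balance is the subject of discrepancy theory. The Koml\'os conjecture, recently proved by Guo, Fang and Lu~\cite{GFL1}, states that vectors of Euclidean norm at most one can be split into two parts whose sums differ by $O(1)$ in every coordinate.

The two requirements meet when bundles go to groups. For $n$ additive agents in $k$ groups, Manurangsi and Suksompong~\cite{MS} obtained EF$c$ with $c=O(\sqrt n)$. Dupr\'e la Tour~\cite{DLT} proved that $c=\Omega(\sqrt{n-k})$ can be necessary, even for couples, because partners with opposite tastes force the bundles to look alike. He also isolated the underlying problem. Each bundle has one \emph{private} agent who owns it, and $t$ \emph{consensus} agents must be satisfied with every bundle. He proved EF$c$ for all these agents with $c=O(\min\{t,\sqrt{t\log k}\})$ when $k$ is a prime power, and with a further factor $\log m/\log k$ otherwise, where $m$ is the number of items. He asked to remove the prime-power assumption and, more generally, to understand multicolor discrepancy in the presence of private valuations.

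The basic question is whether the two requirements conflict at all. The known bound lets the envy of the private agents grow with the number of constraints. Treating their valuations as further constraints only replaces this by a loss of $\sqrt k$.

\paragraph{Envy and balance.}
We show that, for prime-power $k$, both guarantees hold at once. Give each item $g$ a vector $u(g)\in\R^t$ of attributes, and write $u(S)=\sum_{g\in S}u(g)$. The \emph{imbalance} of an allocation $\mathcal A=(A_1,\dots,A_k)$ is
\[
\imb(u,\mathcal A)=\max_{i,j}\|u(A_i)-u(A_j)\|_\infty .
\]
Throughout the paper, the constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
Let $k\ge2$ agents have nonnegative additive valuations, let $t\ge1$, and let $u(g)\in\R^t$ satisfy $\|u(g)\|_2\le1$ for every item $g$.
\begin{enumerate}
\item[(a)] If $k$ is a prime power, there is an EF$1$ allocation of imbalance $O(1)$.
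\item[(b)] For every $k$, there is an EF$c$ allocation of imbalance at most $c$, where $c=O\bigl(1+\frac{\log t}{\log k}\bigr)$.
\item[(c)] For every $k$, there is an EF$1$ allocation of imbalance $O\bigl(1+k^{\kappa}\max_g\|u(g)\|_\infty\bigr)$, where $\kappa$ is an absolute constant.
\end{enumerate}
\end{theorem}

Part (a) is optimal up to the constant, and its case $k=2$ contains the Koml\'os theorem. As an example, suppose that the items belong to overlapping categories, each item to at most $\Delta$ of them. For prime-power $k$, some EF1 allocation gives every agent $|S|/k\pm O(\sqrt\Delta)$ items of every category $S$. For arbitrary $k$, the same holds with error $O(\sqrt\Delta+k^\kappa)$. The previous bound that we know of for EF1 with $t$ overlapping categories is $O(\sqrt t\,m^{1-1/(2k-2)})$, due to Yoneda and Yoneda~\cite[Corollary 6.5]{YY}.

\paragraph{Proof sketch.}
The proof in~\cite{DLT} first finds a fractional envy-free allocation by a topological argument and then rounds it. The rounding is what creates envy. We reverse the order: we round a whole continuous family of allocations, and only then look for an envy-free member.

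To round, we use the spectral potential from the Koml\'os algorithm of Guo, Fang and Lu~\cite{GFL2}. The algorithm needs one direction in which this potential is concave. At a point with $f$ fractional coordinates there is in fact a subspace of at least $f/3$ such directions. As long as this exceeds $N+1$, directions can be chosen continuously over an $N$-dimensional family. So the whole family can be pushed onto allocations with $O(N)$ fractional coordinates, at constant imbalance, and in a way that commutes with relabeling the bundles by a transitive group.

We take $N=3(k-1)$ and impose three sets of $k-1$ equations. The first spreads the fractional mass evenly over the bundles. The second leaves at most one undecided item per bundle. The third matches agents to bundles they like best. This gives (a).

For other values of $k$, we use the sunflower lemma to allocate all but polynomially many items while equalizing a given list of valuations almost exactly. Part (c) follows. For (b), so few items remain that the dummy-bundle recursion of~\cite{DLT} stops after $O(1+\log t/\log k)$ rounds.

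\paragraph{Consensus agents and groups.}
Theorem~\ref{thm:main} gives separate guarantees to private and consensus agents, with no bound on item values.

\begin{theorem}\label{thm:consensus}
Consider $k\ge2$ private agents and $t\ge1$ consensus agents, all with nonnegative additive valuations. Suppose that each item has positive value for at most $\Delta\ge1$ consensus agents.
\begin{itemize}
\item If $k$ is a prime power, some allocation is EF$1$ for the private agents and EF$O(\sqrt\Delta)$ for the consensus agents.
\item For every $k$, some allocation is EF$O(\rho)$ for the private agents and EF$O(\rho\sqrt\Delta)$ for the consensus agents, where $\rho=1+\frac{\log t}{\log(k\Delta)}$.
\end{itemize}
\end{theorem}

Taking $\Delta=t$ gives EF$O(1)$ and EF$O(\sqrt t)$ for all $k$ and $t$. The order $\sqrt t$ is needed even without private agents~\cite{MM}.

Now let $n$ agents form $k$ nonempty groups of sizes $n_1,\dots,n_k$. A group \emph{disputes} an item if two of its members value that item differently. Define the \emph{disagreement} of the instance as
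\[
\Delta=\max_{g}\sum_{i:\ \text{group $i$ disputes }g}(n_i-1).
\]
We always have $\Delta\le n-k$. For couples, $\Delta$ is the largest number of couples that dispute the same item.

\begin{theorem}\label{thm:groups}
Every instance with $k\ge2$ groups, nonnegative additive valuations and disagreement at most $\Delta$ has an EF$O(\sqrt{\Delta+1})$ allocation. This allocation is EF$O(1)$ for the members of groups that dispute no item, and EF$1$ for them if $k$ is a prime power. For all $k\ge2$ and $\Delta\ge4$, the order $\sqrt\Delta$ cannot be improved.
\end{theorem}

The last assertion is the lower bound of~\cite{DLT}. For additive valuations and any number of groups, the picture is as follows.
\begin{itemize}
\item The optimal guarantee is $\Theta(\sqrt{\Delta+1})$. It does not depend on the numbers of agents, groups or items. In particular, it is $\Theta(\sqrt{n-k+1})$ for given group sizes.
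\item If each item is disputed within a bounded number of couples, a bounded number of removals suffices, even if every couple disputes arbitrarily many items.
\item Singletons and unanimous groups keep a constant guarantee, however much the other groups disagree.
\end{itemize}

We do not prove Theorem~\ref{thm:main}(a) for all $k$. When $k$ is not a prime power, part (b) gives EF$O(1)$ in place of EF1, and only when $t$ is polynomial in $k$. We also do not know how to find the allocations of part (a) in polynomial time.

\subsection{Related work}

Almost envy-free allocation to groups is studied in~\cite{KSV,MS,MM,GY,DLT}. Biswas and Barman~\cite{BB} obtain EF1 under cardinality constraints on disjoint categories. Bu et al.~\cite{Bu} and Barman et al.~\cite{BELS} combine subjective fairness with fairness for one common valuation.

Joji\'c, Panina and \v Zivaljevi\'c~\cite{JPZ} combine envy-freeness with necklace splitting for prime-power $k$. Cookson et al.~\cite{CRDS} prove that, for prime-power $k$ and monotone valuations, some EF1 allocation has bundle sizes within one of each other. Like them, we work with partial allocations and match agents to bundles through the preference weights of~\cite{JPZ}. Equalizing an auxiliary function to force sparsity is the constraint method of Blagojevi\'c, Frick and Ziegler~\cite{BFZ}.

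The potential in Section~\ref{sec:round} is that of~\cite{GFL2}, which builds on Bansal and Jiang~\cite{BJ} and Guillen and Kobzar~\cite{GK}. We modify it so that it depends only on the current point and not on the history of the walk. Lemmas~\ref{lem:monotone} and~\ref{lem:concave} adapt the analysis of~\cite{GFL2}. The passage from one point to a continuous family is the new step.

\section{Preliminaries}

Let $M$ be a set of $m$ items. A \emph{partial allocation} is a tuple of $k$ disjoint bundles. It is an \emph{allocation} if the bundles cover $M$. It is EF$c$ for an agent with valuation $v$ and bundle $A_i$ if, for every $j$, some $R\subseteq A_j$ with $|R|\le c$ satisfies $v(A_i)\ge v(A_j\setminus R)$. For a consensus agent we require this for every $i$. We complete partial allocations as in~\cite{BB}.

\begin{lemma}\label{lem:complete}
Let $k$ agents have nonnegative additive valuations, and let $s\ge0$ be an integer. An EF$1$ partial allocation that leaves at most $sk$ items can be made into an EF$1$ allocation by adding at most $s$ items to each bundle and permuting the bundles.
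\end{lemma}

\begin{proof}
Repeat the following $s$ times. Rotate bundles along envy cycles until none remains, which preserves EF1. Then let each agent pick a favorite remaining item, if there is one, in an order in which she precedes everyone she envies. If $i$ envied $j$, she picks first, so her envy does not grow. Otherwise, removing the new item of $j$ removes her envy.
\end{proof}

Let $\Omega=M\times[k]$. The \emph{fractional allocations} form the polytope
\[
P=\Bigl\{x\in[0,1]^\Omega:\ \sum_j x_{gj}=1\text{ for all }g\Bigr\}.
\]
We write $x^j=(x_{gj})_{g\in M}$, $u(x^j)=\sum_gx_{gj}u(g)$, and $I(x)=\{e\in\Omega:0<x_e<1\}$. The point $\bar x$ has all coordinates equal to $1/k$.

Fix a group $\Gamma$ of order $k$ and identify it with $[k]$. It acts on $\Omega$ and on $P$ by relabeling bundles. A map is \emph{equivariant} if it is continuous and commutes with the action. Let $E_N$ be the join of $N+1$ copies of $\Gamma$. It is an $N$-dimensional, $(N-1)$-connected simplicial complex on which $\Gamma$ acts freely.

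\section{Proof of the rounding theorem}\label{sec:round}

\begin{theorem}\label{thm:round}
Let $k\ge2$ and $N\ge0$, and suppose $\|u(g)\|_2\le1$ for all $g$. There is an equivariant map $\phi:E_N\to P$ such that every point $x$ in its image satisfies
\[
|I(x)|\le3N+3\qquad\text{and}\qquad \|u(x^j)-u(M)/k\|_\infty\le C_0:=3\cdot10^4\quad\text{for all }j.
\]
\end{theorem}

Taking $N=0$ and assigning the at most one split item arbitrarily gives the multicolor Koml\'os bound.

\begin{corollary}\label{cor:komlos}
For every $k\ge 2$, if $\|u(g)\|_2\le1$ for all $g$, some allocation has imbalance at most $C_1:=2C_0+2$.
\end{corollary}

We first define the potential. A \emph{row} is a triple $r=(\ell,j,\pm)$ with $\ell\in[t]$ and $j\in[k]$. Its vector $a_r\in\R^\Omega$ has entry $\pm u_\ell(g)/\sqrt2$ at $(g,j)$, and is zero on the other bundles. Thus $\sum_ra_{re}^2\le1$ for each $e\in\Omega$. Put
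\[
y_r(x)=\langle a_r,x-\bar x\rangle,\qquad q_r(S)=\sum_{e\in S}a_{re}^2 .
\]
A set $T\subseteq\Omega$ is \emph{spread} for $r$ if $0<a_{re}^2\le q_r(T)/100$ for all $e\in T$. A union of spread sets is spread. So each $I\subseteq\Omega$ has a largest spread subset $T_r(I)$, possibly empty, which we call its \emph{core}.

Fix $I\subseteq\Omega$. A row is \emph{heavy} if $q_r(I)>25$, and \emph{light} otherwise. A light row with nonempty core is \emph{active}. Let $C=2\cdot10^4$. For a light row, with $T=T_r(I)$ and $q=q_r(T)$, define the \emph{slack}
\begin{equation}\label{eq:slack}
s_r(x)=C-y_r(x)-\sum_{e\in I\setminus T}\bigl((a_{re})_+-a_{re}x_e\bigr)
-\frac1{\sqrt q}\sum_{e\in T}a_{re}^2x_e(1-x_e)-21\sqrt q .
\end{equation}
The last two terms are zero if $T=\emptyset$. The slack does not depend on the coordinates in $I\setminus T$. Let $b_r\in\R^I$ have entries $a_{re}^2$ on $T$ and zero elsewhere. With $\eta=10^{-15}$, define the $I\times I$ matrices
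\[
L_I(x)=\sum_{r\text{ active}}\frac{b_rb_r^\top}{s_r(x)^4},\qquad
D_I=\eta\diag\Bigl(\sum_{r\text{ heavy}}a_{re}^2\Bigr)_{e\in I}+\frac{\eta}{|\Omega|}\one\one^\top .
\]
Let $\lambda_I(x)$ be the largest eigenvalue of $L_I(x)+D_I$, with $\lambda_\emptyset=0$, and set
\[
\Phi_I(x)=\bigl(\lambda_I(x)/\eta-8\bigr)_+^3 .
\]
We use $\Phi_I$ only where all active slacks are positive. There the matrix has positive entries, so its largest eigenvalue is simple and $\Phi_I$ is twice continuously differentiable.

A point $x\in P$ is \emph{$(I,\beta)$-safe} if $y_r(x)=0$ for heavy rows, $s_r(x)\ge0$ for light rows, $s_r(x)>0$ for active rows, and $\Phi_I(x)\le\beta$. The set of such points is compact, because $\lambda_I\ge\|b_r\|_2^2/s_r^4$ keeps the active slacks away from zero. Every safe point satisfies $y_r(x)\le C$ for all rows. All these definitions commute with the action of $\Gamma$.

Let $V_I$ be the space of vectors $h\in\R^\Omega$ supported on $I$ such that $\sum_jh_{gj}=0$ for all $g$ and $\langle a_r,h\rangle=0$ for all heavy rows. The next two lemmas are proved in the appendix.

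\begin{lemma}\label{lem:monotone}
The point $\bar x$ is $(\Omega,0)$-safe. An $(I,\beta)$-safe point is $(I',\beta)$-safe for every $I'\subseteq I$.
\end{lemma}

\begin{lemma}\label{lem:concave}
Let $I=I(x)$ and suppose that $x$ is $(I,1)$-safe. Then $V_I$ has a subspace of dimension at least $|I|/3$ on which $d\Phi_I(h)=0$ and $d^2\Phi_I(h,h)\le0$, the derivatives being taken at $x$.
\end{lemma}

Let $X(f,\beta)$ be the set of points $x\in P$ that are $(I(x),\beta)$-safe and have $|I(x)|\le f$. The main step removes one fractional coordinate from a whole family.

\begin{lemma}\label{lem:deform}
Let $f>3N+3$, $\beta\ge0$, $\varepsilon>0$ and $\beta+\varepsilon\le1$. If there is an equivariant map $E_N\to X(f,\beta)$, then there is an equivariant map $E_N\to X(f-1,\beta+\varepsilon)$.
\end{lemma}

\begin{proof}
For $x\in X(f,1)$ with $|I(x)|=f$, call the polytope $F=P\cap(x+V_{I(x)})$ a \emph{slice}. It is determined by the set $I_F=I(x)$ and by the values of $x$ outside $I_F$. So there are finitely many slices, and $\Gamma$ permutes them. On $F$ we write $\Phi$ for $\Phi_{I_F}$. Heavy rows vanish on $F$, and the slacks of rows with empty core are constant on $F$.

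Let $F^\circ$ be the set of $x\in F$ with $I(x)=I_F$. Let $Z$ be the union of all slices and of the closed set $\{x\in P:|I(x)|<f\}$. Then $X(f,1)\subseteq Z$, and the sets $F^\circ$ are disjoint and open in $Z$. Define
\[
\Lambda(x)=\sum_{e\in I_F}\log\bigl(x_e(1-x_e)\bigr)\qquad(x\in F^\circ),
\]
and $\Lambda=-\infty$ elsewhere. This is a continuous function $Z\to[-\infty,0]$. On $F^\circ$ it satisfies $d^2\Lambda(h,h)\le-8\|h\|_2^2$ for $h\in V_{I_F}$.

\medskip\noindent\emph{Step 1: projecting to the boundary.}
Let $o$ be the average of the vertices of $F$, so that $o\in F^\circ$. Let $\gamma(x)$ be the least $\gamma\ge0$ with $x-o\in\gamma(F-o)$. It is continuous on $F$ and equals $1$ exactly on $F\setminus F^\circ$. For $\zeta>0$, put
\[
\psi(x)=o+\frac{x-o}{\max\{\gamma(x),\,1/(1+\zeta)\}}\qquad(x\in F).
\]
This maps $F$ to itself and fixes $F\setminus F^\circ$. Together with the identity off the slices, these maps define an equivariant map $\psi:Z\to Z$. By compactness, we can fix $\zeta$ so small that $\psi$ sends the $(I_F,\beta+\varepsilon/2)$-safe points of each slice $F$ to $(I_F,\beta+\varepsilon)$-safe points.

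The set $\{\gamma\le1/(1+\zeta)\}$ is a compact subset of $F^\circ$. Hence there is $\Theta\ge1$ such that $\Lambda(x)\le-\Theta$ implies $|I(\psi(x))|<f$. By Lemma~\ref{lem:monotone}, it now suffices to find an equivariant map $E_N\to X(f,\beta+\varepsilon/2)$ with $\Lambda\le-\Theta$ on its image.

\medskip\noindent\emph{Step 2: choosing directions.}
Let $\mathcal C$ be the compact set of points of $X(f,\beta+\varepsilon/2)$ with $\Lambda\ge-\Theta-3$. Put $\varepsilon_1=\varepsilon/(8\Theta)$. For a parameter $\Xi>0$ and a point $x\in\mathcal C\cap F$, consider the quadratic form on $V_{I_F}$ given by
\[
Q_x(h)=d^2\Phi(h,h)-\varepsilon_1\|h\|_2^2+\Xi\bigl(d\Phi(h)^2+d\Lambda(h)^2\bigr).
\]
Intersect the subspace of Lemma~\ref{lem:concave} with the kernel of $d\Lambda$. This shows that $Q_x(h)\le-\varepsilon_1\|h\|_2^2$ on a subspace of dimension at least $f/3-1>N$.

\begin{claim}\label{cl:field}
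Let $\phi:E_N\to X(f,\beta+\varepsilon/2)$ be equivariant. On the set of $\theta$ with $\Lambda(\phi(\theta))\ge-\Theta-2$, there is an equivariant choice of unit vectors $h(\theta)\in V_{I(\phi(\theta))}$ with $Q_{\phi(\theta)}(h(\theta))<0$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:field}]
Let $\nu=\varepsilon_1/(2N+3)$. Subdivide $E_N$ barycentrically, and let $E'$ be the union of the closed simplices that meet the set in question. If the subdivision is fine enough, each simplex of $E'$ is mapped into $\mathcal C$, hence into a single $F^\circ$, and $Q_{\phi(\theta)}$ varies on it by at most $\nu$ in operator norm.

We define $h$ on the $d$-skeleton of $E'$ by induction on $d$, so that
\[
Q_{\phi(\theta)}(h(\theta))<-\varepsilon_1+(2d+1)\nu .
\]
For $d\le N$, the right-hand side is negative. Since $\Gamma$ acts freely on simplices, it is enough to treat one simplex in each orbit. At a vertex, choose a unit vector on which the form is at most $-\varepsilon_1$.

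Now take a $d$-simplex with $1\le d\le N$, and let $Q$ be the form at one of its points. On the boundary of the simplex, $h$ takes values in
\[
\{h:\ \|h\|_2=1,\ Q(h)+(\varepsilon_1-2d\nu)\|h\|_2^2<0\}.
\]
The form in this expression has at least $N+1$ negative eigenvalues. Shrinking the other components shows that the set deformation retracts onto the unit sphere of the negative eigenspace. That sphere has dimension at least $N>d-1$, so $h$ extends over the simplex with values in the set. Replacing $Q$ by $Q_{\phi(\theta)}$ costs at most $\nu$.
\end{proof}

\noindent\emph{Step 3: moving the family.}
Choose a small $\alpha\in(0,1)$. Then choose $\Xi$ so large that, for $x\in\mathcal C$ and every unit vector $h$ with $Q_x(h)<0$,
\[
d^2\Phi(h,h)<\varepsilon_1,\qquad|d\Phi(h)|\le\varepsilon_1\alpha,\qquad|d\Lambda(h)|\le\varepsilon_1\alpha .
\]
This is possible because $d^2\Phi$ is bounded on $\mathcal C$. By compactness and Taylor's theorem, $\alpha$ can be taken so small that the following holds for all such $x,h$ and all $0\le\tau\le\alpha$. The point $x+\tau h$ stays in the same $F^\circ$, its active slacks are positive, and
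\begin{equation}\label{eq:taylor}
\Phi(x+\tau h)\le\Phi(x)+2\varepsilon_1\alpha^2,\qquad
\Lambda(x+\tau h)\le\Lambda(x)+\varepsilon_1\alpha\tau-4\tau^2 .
\end{equation}

Let $\chi:[-\infty,0]\to[0,1]$ be continuous, equal to $0$ up to $-\Theta-2$, and equal to $1$ from $-\Theta-1$ on. Given $\phi$, take $h$ from Claim~\ref{cl:field} and replace $\phi$ by the equivariant map
\[
\theta\ \longmapsto\ \phi(\theta)+\alpha\,\chi\bigl(\Lambda(\phi(\theta))\bigr)\,h(\theta).
\]
By~\eqref{eq:taylor}, where $\chi=1$ the value of $\Lambda$ drops by at least $\alpha^2$, and where $\chi<1$ its new value is at most $-\Theta$. So after $\lceil\Theta/\alpha^2\rceil\le2\Theta/\alpha^2$ repetitions we have $\Lambda\le-\Theta$ everywhere. The total increase of $\Phi$ is at most $4\Theta\varepsilon_1=\varepsilon/2$. Hence all the maps take values in $X(f,\beta+\varepsilon/2)$, and every repetition is justified.
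\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By Lemma~\ref{lem:monotone}, the constant map with value $\bar x$ is an equivariant map into $X(|\Omega|,0)$. Apply Lemma~\ref{lem:deform} at most $|\Omega|$ times with $\varepsilon=1/|\Omega|$ to obtain a map into $X(3N+3,1)$. On this set $y_r\le C$ for rows of both signs, and $\sqrt2\,C\le C_0$.
\end{proof}

\section{Proof of the main theorem}

We begin with prime powers, for which we need a standard form of the Borsuk--Ulam theorem~\cite{FH,Vol}. Let $k=p^a$, $\Gamma=(\mathbb Z/p)^a$, and $W=\{w\in\R^\Gamma:\sum_jw_j=0\}$. Let $\omega\in H^{k-1}(B\Gamma;\mathbb F_p)$ be the Euler class of $W$. It is a product of nonzero linear forms in a polynomial subring, so none of its powers is zero. For a $\Gamma$-space $X$, let $\omega_X$ be its pullback to the Borel cohomology $H^*_\Gamma(X;\mathbb F_p)$. We use the following facts.
\begin{enumerate}
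\item[(E1)] If there is an equivariant map $X\to X'$ and $\omega_X^s\ne0$, then $\omega_{X'}^s\neq0$.
\item[(E2)] If $\omega_X^s\ne0$, then every equivariant map $X\to W^{\oplus s}$ has a zero.
\item[(E3)] If $X$ is the union of invariant open sets $U$ and $U'$ with $\omega_U^s=0$ and $\omega_{U'}=0$, then $\omega_X^{s+1}=0$.
\item[(E4)] If $X$ is a finite cell complex whose cells are permuted by $\Gamma$, then restriction to its $d$-skeleton is injective on $H^d_\Gamma$. Also, $H^N(B\Gamma;\mathbb F_p)\to H^N_\Gamma(E_N;\mathbb F_p)$ is injective.
\end{enumerate}
The next lemma does not need additivity.

\begin{lemma}\label{lem:prime}
Let $k$ be a prime power, let $v_1,\dots,v_k$ be monotone valuations, and suppose $\|u(g)\|_2\le1$ for all $g$. There is an EF$1$ partial allocation that leaves at most $10k$ items and satisfies $\|u(A_j)-u(M)/k\|_\infty\le C_0+10$ for all $j$.
\end{lemma}

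\begin{proof}
Call a partial allocation \emph{admissible} if it satisfies the last two conditions. View partial allocations as vertices of the cube $[0,1]^\Omega$. Let $Y$ be the union of the faces of this cube all of whose vertices are admissible partial allocations.

We first show that $\omega_Y^2\ne0$. Apply Theorem~\ref{thm:round} with $N=3(k-1)$. For $x=\phi(\theta)$, let
\[
\tau_j(\theta)=\sum_g\min\{x_{gj},1-x_{gj}\}.
\]
Since $|I(x)|\le9k$, we have $\sum_j\tau_j\le9k/2$. Let $U$ be the set where all $\tau_j<5$, and let $U'$ be the set where the $\tau_j$ are not all equal. These invariant open sets cover $E_N$. Projecting $(\tau_j)_j$ to $W$ and using (E2) gives $\omega_{U'}=0$. By (E4), $\omega_{E_N}^3\ne0$. Hence $\omega_U^2\ne0$ by (E3).

For $\theta\in U$, apply to each coordinate of $x=\phi(\theta)$ the function that is $0$ on $[0,\frac12]$, is $1$ on $[\frac23,1]$, and is linear in between. Consider any vertex of the smallest face containing the resulting point. It is a partial allocation $(A_j)_j$, because each item has at most one coordinate above $\frac12$. It satisfies $\|\one_{A_j}-x^j\|_1\le2\tau_j<10$ for all $j$, so it is admissible. We have defined an equivariant map $U\to Y$, and (E1) gives $\omega_Y^2\neq0$. By (E4), also $\omega_{Y'}^2\ne0$, where $Y'$ is the $(2k-2)$-skeleton of $Y$.

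Next we define two sets of equations on $Y'$. For $y\in Y'$, let
\[
\sigma_j(y)=\sum_{g\ne g'}y_{gj}(1-y_{gj})\,y_{g'j}(1-y_{g'j}).
\]
This vanishes exactly when $y^j$ has at most one fractional coordinate. Let $\bar v_i$ be the multilinear extension of $v_i$. Fix $\delta>0$ smaller than every nonzero difference $|v_i(S)-v_i(S')|$. Let $\pi_{ij}(y)$ be proportional to
\[
\bigl(\delta+\bar v_i(y^j)-\max_{j'}\bar v_i(y^{j'})\bigr)_+,
\]
normalized so that $\sum_j\pi_{ij}=1$. The vectors $(\sigma_j)_j$ and $(\sum_i\pi_{ij})_j$ are equivariant functions of $y$. Project both to $W$. By (E2), there is $y\in Y'$ at which both vectors are constant.

This point has at most $2k-2$ fractional coordinates, so some $\sigma_j$ is zero, and hence all are. Therefore the sets $A_j=\{g:y_{gj}>0\}$ and $A_j^-=\{g:y_{gj}=1\}$ differ by at most one item. The tuple $(A_j)_j$ is a vertex of the smallest face containing $y$, so it is admissible.

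The matrix $\pi(y)$ is doubly stochastic, so its support contains a perfect matching. If agent $i$ is matched to $j$, then for every $j'$ monotonicity gives
\[
v_i(A_j)\ge\bar v_i(y^j)>\bar v_i(y^{j'})-\delta\ge v_i(A_{j'}^-)-\delta .
\]
By the choice of $\delta$, this implies $v_i(A_j)\ge v_i(A_{j'}^-)$. Assigning the bundles along the matching is therefore EF1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:prime}, and then Lemma~\ref{lem:complete} with $s=10$. The imbalance is at most $2C_0+40$.
\end{proof}

We turn to arbitrary $k$. Equalizing $d$ valuations with a complete allocation can cost $\Omega(\sqrt d)$~\cite{MM}. The next lemma avoids this cost by setting few items aside.

\begin{lemma}\label{lem:equalize}
There is an absolute constant $\kappa_0$ with the following property. Let $k\ge2$ and $d\ge1$. Let $w(g)\in[-1,1]^d$ and $\|u(g)\|_2\le1$ for all $g$. Then some partial allocation $\mathcal B$ leaves at most $(kd)^{\kappa_0}$ items and satisfies
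\[
\imb(w,\mathcal B)\le1,\qquad\imb(u,\mathcal B)\le2C_1+(kd)^{\kappa_0}\max_g\|u(g)\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $b=C_2kd$, where $C_2$ is a sufficiently large absolute integer. Write $2^bw(g)=z(g)+\xi(g)$ with $z(g)\in\mathbb Z^d$ and $\xi(g)\in[0,1)^d$. A \emph{tie} consists of $k$ disjoint sets of items, not all empty, with the same $z$-sum.

Put $L=2bd$ and $n_0=2kL^2$. We claim that any $n_0$ items contain a tie. They have at least $(2kL)^L$ subsets of size $L$, and these subsets have at most $(2^{b+1}L+1)^d<2^L$ different $z$-sums. So more than $L!\,k^L$ of them have the same sum. By the sunflower lemma~\cite{ER}, any family of more than $L!\,(k-1)^L$ sets of size $L$ contains $k$ sets whose pairwise intersections all coincide. Removing that common intersection gives a tie.

Let $s=\lceil2C_1kn_0^{3/2}\rceil$. Remove successively sets $D_1,\dots,D_s$ and finally $D_0$, each of which is maximal, among the remaining items, subject to containing no tie. In total we remove at most $n_1:=(s+1)n_0=O(b^{14})$ items. By maximality, if $g$ remains after $D_\tau$ is removed, there are disjoint sets $S_1,\dots,S_k\subseteq D_\tau$ with
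\begin{equation}\label{eq:tie}
z(S_1)+z(g)=z(S_2)=\dots=z(S_k).
\end{equation}

Let $M'$ be the set of items that were not removed. By~\eqref{eq:tie} for $D_0$, every $g\in M'$ has a representation $z(g)=\sum_{e\in D_0}\mu_e(g)z(e)$ with $\mu_e(g)\in\{-1,0,1\}$. Apply Corollary~\ref{cor:komlos} on $M'$ to the vectors
\[
\tfrac12\bigl(u(g),\ \mu(g)/\sqrt{n_0},\ \xi(g)/\sqrt d\bigr),
\]
and let $B_1,\dots,B_k$ be the resulting bundles. The integers
\[
n_{je}=\mu_e(B_j)-\min_{j'}\mu_e(B_{j'})
\]
lie in $[0,2C_1\sqrt{n_0}]$, so their sum is at most $s$. Moreover, $z(B_j)-\sum_en_{je}z(e)$ does not depend on $j$.

For each pair $(j,e)$, perform the following correction $n_{je}$ times. Take an unused set $D_\tau$ with $\tau\ge1$, and apply~\eqref{eq:tie} with $g=e$. Add $S_1$ to bundle $j$, and add one of $S_2,\dots,S_k$ to each other bundle. Relative to the other bundles, this lowers the $z$-sum of bundle $j$ by $z(e)$. After all corrections, the bundles have exactly the same $z$-sum.

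The corrections use at most $n_1$ items. Hence
\[
\imb(w,\mathcal B)\le2^{-b}\bigl(2C_1\sqrt d+n_1\bigr)\le1,\qquad
\imb(u,\mathcal B)\le2C_1+n_1\max_g\|u(g)\|_\infty .
\]
At most $n_1$ items are left, and $n_1\le(kd)^{\kappa_0}$ for a suitable $\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
If $m\le k$, give the items to distinct agents. Otherwise we start, as in~\cite{DLT}, with a round-robin phase. Each agent $i$ in turn takes a favorite remaining item $g_i$. On the other items, let $\hat v_i=v_i/v_i(g_i)$, or $\hat v_i=0$ if $v_i(g_i)=0$. These values lie in $[0,1]$. If a partial allocation $\mathcal B$ of the other items has $\imb(\hat v,\mathcal B)\le1$, then $v_i(B_i)+v_i(g_i)\ge v_i(B_j)$ for all $i,j$. So the bundles $B_i\cup\{g_i\}$ are EF1.

For (c), apply Lemma~\ref{lem:equalize} with $w=\hat v$ and $d=k$, and finish with Lemma~\ref{lem:complete}. Each bundle receives $O(k^{2\kappa_0})$ items outside $\mathcal B$, so we can take $\kappa=2\kappa_0$.

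For (b), apply Lemma~\ref{lem:equalize} with $w=(\hat v,u)$ and $d=k+t$. This gives an EF1 partial allocation of imbalance at most $3$ that leaves $m_0\le(k(k+t))^{\kappa_0}$ items. We allocate these by the recursion of~\cite{DLT}.

Let $K$ be the least prime that is at least $k$, and let $\alpha=(K-k)/K$. Bertrand's postulate gives $\alpha\le1/2$. Since $K-k=O(k^{0.525})$~\cite{BHP}, there is an absolute $\gamma>0$ with $\alpha\le k^{-\gamma}$ for all $k\ge2$. In each round, add $K-k$ dummy agents with zero valuations, and apply part (a) to the $m'$ remaining items with the vectors $(u(g),1)/\sqrt2$. The real agents keep their bundles, and the dummy bundles go to the next round. Each bundle has at most $m'/K+O(1)$ items, so at most $\alpha m'+O(k)$ items remain.

After $O(1+\log t/\log k)$ rounds, $O(k)$ items remain, and we allocate them by round robin. Every round, including this last one, is EF1 for the real agents and has imbalance $O(1)$. By additivity, both errors add up over the rounds.
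\end{proof}

\section{Proof of the bounds for consensus agents and groups}

\begin{proof}[Proof of Theorem~\ref{thm:consensus}]
We use the reduction of~\cite{MS}, which preserves sparsity. Let $D$ be a positive integer, to be fixed below. Consider a nonzero consensus valuation $v$, and let $S$ be the set of items it values positively. Let $H$ consist of the $\min\{|S|,2kD\}$ most valuable items of $S$, and let $p$ be the least value in $H$. We create two attributes: the indicator of $H$, and the function equal to $v/p$ outside $H$ and to zero on $H$.

Suppose that an allocation has imbalance at most $D$ in both attributes. Then each bundle contains at most $3D$ items of $H$. If $H=S$, removing them leaves no value. Otherwise each bundle contains at least $D$ items of $H$, and
\[
v(A_i)\ge Dp+v(A_i\setminus H)\ge v(A_j\setminus H)\qquad\text{for all }i,j.
\]
In both cases the allocation is EF$(3D)$ for this consensus agent.

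There are at most $2t$ attributes. Each item has at most $\Delta$ nonzero ones, and they lie in $[0,1]$. After division by $\sqrt\Delta$, Theorem~\ref{thm:main} applies, with bounds that do not depend on $D$. If $k$ is a prime power, part (a) allows $D=O(\sqrt\Delta)$. If $\Delta\ge k^{2\kappa}$, part (c) gives the same conclusion. In the remaining case $\log(k\Delta)=O(\log k)$, and part (b) gives EF$O(\rho)$ with $D=O(\rho\sqrt\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
If no item is disputed, round robin gives EF1. So let $\Delta\ge1$. The valuation of each member $a$ of group $i$ is a sum $v_i+v'_a$. Here $v_i$ is the common valuation on the items that the group does not dispute, and $v'_a$ is her valuation on the disputed items. Make $v_i$ the private valuation of bundle $i$. For each member $a$ of a group that disputes some item, make $v'_a$ a consensus valuation.

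A group that disputes an item has $n_i\le2(n_i-1)\le2\Delta$. So each item has positive value for at most $2\Delta$ consensus valuations, and there are $t\le2k\Delta$ of them. Apply Theorem~\ref{thm:consensus} with sparsity $2\Delta$, for which $\rho\le2$. Agent $a$ removes $O(1)$ items from another bundle to eliminate envy under $v_i$, and $O(\sqrt\Delta)$ items to eliminate envy under $v'_a$. In a group without disputes only the first removal is needed, and one item suffices if $k$ is a prime power.

For tightness, we use~\cite[Theorem~1]{DLT}. For any sizes of $k\ge2$ nonempty groups with $n\ge k+4$, it gives a binary instance in which EF$c$ requires $c\ge\frac1{96}\sqrt{(n-k)/2-1}$. Choose sizes with $n-k=\Delta$. The instance then has disagreement at most $\Delta$. If $\Delta\le k$, we can take $\Delta$ couples and $k-\Delta$ singletons, and then duplicate each singleton to obtain an instance with couples only.
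\end{proof}

\appendix
\section{Missing proofs of the rounding section}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
We first show that, for every row $r$ and set $S\subseteq\Omega$,
\begin{equation}\label{eq:peel}
\sum_{e\in S\setminus T_r(S)}|a_{re}|\le20\Bigl(\sqrt{q_r(S)}-\sqrt{q_r(T_r(S))}\Bigr).
\end{equation}
Discard the zero entries. Then repeatedly delete an element with $a_{re}^2>q/100$, where $q$ is the value of $q_r$ on the current set. No element of the core is ever deleted, so the process ends at the core. Each deletion lowers $\sqrt q$ by at least $a_{re}^2/(2\sqrt q)\ge|a_{re}|/20$. Summing gives~\eqref{eq:peel}. Note also that $0\le(a_{re})_+-a_{re}x_e\le|a_{re}|$.

Let $x$ be $(I,\beta)$-safe, and let $I'\subseteq I$. Primes denote quantities defined for $I'$. A row that is heavy for $I'$ is heavy for $I$, so it still has $y_r=0$. Two kinds of rows remain.

\medskip\noindent\emph{Case 1: the row is light for $I$.}
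We have $T'=T_r(T\cap I')\subseteq T$. The only new terms in the first sum of~\eqref{eq:slack} come from $(T\cap I')\setminus T'$. By~\eqref{eq:peel}, they total at most $20(\sqrt q-\sqrt{q'})$. The next term of~\eqref{eq:slack} vanishes if $T'=\emptyset$. Otherwise it grows in absolute value by at most
\[
\frac{q'}4\Bigl(\frac1{\sqrt{q'}}-\frac1{\sqrt q}\Bigr)\le\frac14\bigl(\sqrt q-\sqrt{q'}\bigr).
\]
The term $-21\sqrt q$ pays for both changes, so $s_r'(x)\ge s_r(x)$. In particular, the contribution of this row to the matrix can only decrease entrywise.

\medskip\noindent\emph{Case 2: the row is heavy for $I$ and light for $I'$.}
Here $y_r(x)=0$ and $q_r(I')\le25$. By~\eqref{eq:peel}, $s'_r(x)\ge C-22\cdot5\ge1.5\cdot10^4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:newlight}
\frac{b'_r(b'_r)^\top}{s'_r(x)^4}\preceq\frac{25}{(1.5\cdot10^4)^4}\diag(b'_r)\preceq\eta\diag(a_{re}^2)_{e\in I'} .
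\end{equation}

In $L_{I'}(x)+D_{I'}$, replace the contribution of each row from Case~2 by the right-hand side of~\eqref{eq:newlight}. This does not decrease the largest eigenvalue. The new matrix is nonnegative and is entrywise at most a principal submatrix of $L_I(x)+D_I$. By Perron--Frobenius monotonicity, $\lambda_{I'}(x)\le\lambda_I(x)$. So $x$ is $(I',\beta)$-safe.

At $\bar x$ all $y_r$ vanish, so the estimates of Case~2 apply to every row that is light for $\Omega$. They give $\lambda_\Omega(\bar x)\le2\eta$, and hence $\Phi_\Omega(\bar x)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
Let $f=|I|$, $L=L_I(x)$ and $\lambda=\lambda_I(x)\le9\eta$. Every split item has at least two coordinates in $I$, and there are at most $f/25$ heavy rows. So $\dim V_I\ge f-f/2-f/25$. If $\lambda\le8\eta$, the first and second derivatives of $\Phi_I$ vanish, and we are done.

Assume that $\lambda>8\eta$. Then $0\preceq D_I\preceq2\eta\,\mathrm{Id}\preceq(\lambda/4)\,\mathrm{Id}$ and $\|L\|\le\lambda$. Write $q_r$ for $q_r(T_r(I))$, and use primes for derivatives in the direction $h\in V_I$. Sums over $r$ range over active rows. We have
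\begin{equation}\label{eq:mass}
\sum_r\frac{q_r^2}{s_r^4}=\one^\top L\one\le\lambda f .
\end{equation}
We impose three families of linear conditions on $h$.

First, call an active row \emph{tight} if $s_r<10^3\sqrt{q_r}$. By~\eqref{eq:mass}, at most $10^{12}\lambda f\le f/100$ rows are tight. We require $s_r'=0$ for these rows.

Second, cores are spread, so $\|b_r\|_2^2\le q_r^2/100$. Then~\eqref{eq:mass} gives $\tr L\le\lambda f/100$. Thus at most $f/25$ eigenvalues of $L$ exceed $\lambda/4$, and at most $f/25$ eigenvalues of $L+D_I$ exceed $\lambda/2$. Let $z=z_1,z_2,\dots,z_f$ be an orthonormal eigenbasis of $L+D_I$, with eigenvalues $\lambda=\lambda_1>\lambda_2\ge\dots\ge\lambda_f$. We require $z_i^\top L'z=0$ whenever $\lambda_i>\lambda/2$. For $i=1$, this says that $\lambda'=0$. The perturbation formula for a simple eigenvalue gives
\[
\lambda''=z^\top L''z+2\sum_{i\ge2}\frac{(z_i^\top L'z)^2}{\lambda-\lambda_i}\le z^\top L''z+\frac4\lambda\|L'z\|_2^2 .
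\]
Put $w_r=\langle b_r,z\rangle^2/s_r^6$. Differentiating $s_r^{-4}$ gives
\[
z^\top L''z=\sum_rw_r\bigl(20(s_r')^2-4s_rs_r''\bigr),\qquad
L'z=\sum_r\frac{-4s_r'\langle b_r,z\rangle}{s_r^3}\cdot\frac{b_r}{s_r^2}.
\]
The matrix with columns $b_r/s_r^2$ has squared operator norm $\|L\|\le\lambda$. Hence $\|L'z\|_2^2\le16\lambda\sum_rw_r(s_r')^2$, and
\begin{equation}\label{eq:second}
\lambda''\le\sum_rw_r\bigl(84(s_r')^2-4s_rs_r''\bigr).
\end{equation}
By~\eqref{eq:slack},
\[
s_r''=\frac2{\sqrt{q_r}}\sum_{e\in T_r(I)}a_{re}^2h_e^2\ge0 .
\]
So tight rows contribute at most zero to~\eqref{eq:second}. The partial derivative $\partial_es_r$ is zero for $e\in I\setminus T_r(I)$. On the core, its absolute value is at most $|a_{re}|+a_{re}^2/\sqrt{q_r}\le2|a_{re}|$. For a row that is not tight, it follows that $4s_rs_r''\ge2000\sum_{e\in I}(\partial_es_r)^2h_e^2$. Let $S$ be the $I\times I$ matrix $\sum w_r\nabla s_r\nabla s_r^\top$, summed over the active rows that are not tight. Then
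\[
\lambda''\le84\,h^\top Sh-2000\sum_{e\in I}S_{ee}h_e^2 .
\]

Third, $S$ is positive semidefinite. Delete its zero rows and columns, and rescale it to have unit diagonal. The result has trace at most $f$, so at most $f/20$ of its eigenvalues exceed $20$. Thus at most $f/20$ linear conditions ensure $h^\top Sh\le20\sum_eS_{ee}h_e^2$. Since $84\cdot20<2000$, they give $\lambda''\le0$.

The vectors that meet all the conditions form a subspace of dimension at least
\[
\Bigl(1-\frac12-\frac1{25}-\frac1{100}-\frac1{25}-\frac1{20}\Bigr)f\ge\frac f3 .
\]
On it, $\lambda'=0$ and $\lambda''\le0$. By the chain rule, $d\Phi_I(h)=0$ and $d^2\Phi_I(h,h)\le0$.
\end{proof}

\end{document}
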